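# Two-sample Tests with Non-asymptotic Level and Gaussian Power against Uniformly Small Differences, under Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We test the equality of two regression curves from independent samples with a common random design. Under the null hypothesis, the common curve and the two variance functions are arbitrary. The errors are either symmetric, or centered with a known bound on their standardized third absolute moment. The samples are then not exchangeable. We prove that the power function of any test in Gaussian white noise is nevertheless attained by a test whose level holds in finite samples, up to a vanishing error and a factor $1+o(1)$ in the sample sizes. This requires comparable sample sizes, and alternatives with a given design, given conditional moment bounds, and a standardized difference tending to zero in supremum norm. No smoothness, dimension or entropy condition is needed. A converse yields the sharp minimax risk for every class of such alternatives. The same results hold for two densities or two Poisson intensities, given an envelope. The sharp tests come from an existence argument. We also construct explicit aggregated kernel tests, which satisfy an oracle inequality up to constants.

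**Keywords:** Two-sample problem, Behrens–Fisher problem, heteroscedastic regression, Poisson process, minimax tests, asymptotic equivalence, aggregation.

## 1. Introduction

This paper asks how much power a two-sample test can have when its level must hold in finite samples. We consider the three frameworks of Fromont et al. (2012): densities, heteroscedastic regression and Poisson processes. These authors calibrate kernel statistics by permutation or wild bootstrap, and bound the second kind error for Poisson processes (see also Fromont et al., 2013). Kim et al. (2022) and Schrab et al. (2023) later obtained separation rates for permutation tests in the density model.

Two difficulties remain. The first concerns the level. In regression, permutation needs the two samples to have the same error distribution, and in particular the same variance function. Without this assumption one faces a nonparametric Behrens–Fisher problem. The tests of Munk and Dette (1998), Neumeyer and Dette (2003) and the recent preprint arXiv:2612.25940 are calibrated asymptotically. Sign changes give a non-asymptotic level for symmetric errors when the null curve is known (Durot and Rozenholc, 2006), but here it is unknown and may be too irregular to estimate.

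The second difficulty concerns the power. Exact minimax constants are mostly known in Gaussian white noise (Ermakov, 1990; Ingster and Suslina, 2003). They have been carried to other models for particular classes of alternatives (Ingster and Kutoyants, 2007; Ingster and Sapatinas, 2009). The general tool for such a transfer is asymptotic equivalence (Brown and Low, 1996; Nussbaum, 1996). It fails at smoothness $1/2$ (Brown and Zhang, 1998), and it does not control the level over unrestricted nuisance functions.

Our first contribution is an explicit aggregated kernel test that keeps its level under unequal variances. It satisfies, in all three models, an oracle inequality of the kind that Fromont et al. (2012) proved for Poisson processes.

Our second and main contribution is a transfer theorem. Given *any* test in Gaussian white noise, there is a two-sample test of the same finite-sample level that has essentially the same power, simultaneously against all alternatives with small standardized difference in supremum norm and prescribed moment bounds. The error terms are explicit and do not depend on the complexity of the alternatives.

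Our third contribution is a converse. Together, the two theorems identify the minimax risk of any class of uniformly small differences with its Gaussian counterpart, up to $o(1)$ and a factor $1+o(1)$ in the sample sizes. In regression the Gaussian noise has Welch's variance $\sigma_1^2/n_1+\sigma_2^2/n_2$. To our knowledge, such a comparison is new in each of the three models.

Several ingredients are borrowed. Our bounded score is in the spirit of Catoni (2012), and products of scores are standard in testing by betting (Shekhar and Ramdas, 2024). Romano and Wolf (2000) combined finite-sample validity with efficiency for a single bounded mean. The passage from mixtures to tests is classical (Le Cam, 1986). Replacing observations one at a time is Lindeberg's method, applied to inference by Korada and Montanari (2011) and Deshpande et al. (2017). It also underlies the tensorization of the "less noisy" order (see Polyanskiy and Wu, 2017). The point here is to make the replacement error *proportional to the information gained at that step*. A slightly larger sample then absorbs it, however many steps there are.

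Section 2 describes the models and Section 3 the kernel tests. Section 4 contains the transfer theorem and its converse, and Section 5 their minimax consequences. Proofs are in the appendices.

## 2. Two-sample problems

Tests may be randomized. A test is *of level $\alpha$* if its first kind error is at most $\alpha$ under every null distribution, for the given sample sizes. We write $P\Phi$ for the integral of $\Phi$ under $P$. For fixed sample sizes $n_1,n_2$, set
$$N=n_1+n_2,\qquad \pi_j=n_j/N,\qquad r=1/\min(\pi_1,\pi_2).$$

For $\Gamma\ge1$, let $\mathcal N_\Gamma$ be the set of mixtures of centered laws on $\mathbb R$ satisfying
$$E|\xi|^3\le\Gamma\,(E\xi^2)^{3/2}<\infty .$$
This set is invariant under multiplication by real numbers. It contains every symmetric law, even without moments, since such a law is a mixture of symmetric two-point laws.

In each model we define the null hypothesis $(H_0)$, the alternatives, a finite measure $\mu$ on a measurable space $\mathcal X$, and the *signal* $f$ of an alternative. We also attach a real *mark* $w$ to each observation.

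**A heteroscedastic regression model.** Sample $j$ consists of $n_j$ independent copies of $(X^{(j)},Y^{(j)})$, where $Y^{(j)}=s_j(X^{(j)})+\xi^{(j)}$ and $X^{(1)},X^{(2)}$ have the same law. The hypothesis $(H_0)$ states that $s_1=s_2$ and that all conditional laws of $\xi^{(j)}$ given $X^{(j)}$ belong to $\mathcal N_\Gamma$. The design law and the common curve are arbitrary, and the error laws may vary with both $j$ and $x$.

To describe the alternatives, fix a law $P_X$, a function $s_0$ and positive functions $\sigma_1,\sigma_2$. An alternative has design $P_X$, conditionally centered errors, and
$$E\big[(Y^{(j)}-s_0(x))^2\mid X^{(j)}=x\big]\le\sigma_j^2(x),\qquad E\big[|Y^{(j)}-s_0(x)|^3\mid X^{(j)}=x\big]\le\Gamma\sigma_j^3(x).\tag{1}$$
We set
$$V=\sigma_1^2/\pi_1+\sigma_2^2/\pi_2,\qquad \mu=NP_X,\qquad f=(s_1-s_2)/\sqrt V .$$
The mark of $(x,y)$ in sample $j$ is $w=(-1)^{j-1}(y-s_0(x))/(\pi_j\sqrt{V(x)})$.

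Some restriction on the null errors is unavoidable (Bahadur and Savage, 1956). Otherwise, moving a tiny mass of $Y^{(2)}$ far away would turn any alternative into a null distribution.

**A density model.** Sample $j$ consists of $n_j$ independent points of $\mathcal X$ with density $s_j$ with respect to a measure $\nu$, and $(H_0)$ is $s_1=s_2$. Fix a positive integrable function $\bar s$. The alternatives are the pairs with $\pi_1s_1+\pi_2s_2\le\bar s$. We set
$$d\mu=N\bar s\,d\nu,\qquad f=\sqrt{\pi_1\pi_2}\,(s_1-s_2)/\bar s .$$
The marks are $\sqrt{\pi_2/\pi_1}$ in the first sample and $-\sqrt{\pi_1/\pi_2}$ in the second.

**A Poisson process model.** We observe independent Poisson processes with finite intensities $ns_j\,d\nu$, and $(H_0)$ is $s_1=s_2$. The alternatives are the pairs with $s_1+s_2\le\bar s$. We set $d\mu=n\bar s\,d\nu$ and $f=(s_1-s_2)/\bar s$, with marks $+1$ and $-1$. In this model $r=2$, and all conditions on $n_1,n_2$ below are void.

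In the last two models we take $\Gamma=1$. Our tests may depend on $P_X,s_0,\sigma_j$ and $\bar s$. These objects do not appear in $(H_0)$, so a wrong choice affects only the power.

**The Gaussian benchmark.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L^2(\mu)$. Under $G_f$, one observes the Gaussian process $B(g)$, $g\in\mathbb L^2(\mu)$, with mean $\langle f,g\rangle$ and covariance $\langle g,g'\rangle$. The null hypothesis is $G_0$.

**A common form.** If the sample sizes are replaced by independent Poisson variables with means $n_j$, the pooled pairs $(x,w)$ form a Poisson process. In the third model they already do. Denote its intensity by $\Lambda$, and put $\Lambda[g](dx)=\int g(w)\Lambda(dx,dw)$.

**Lemma 1** *Let $\Gamma_0=3\Gamma r^{3/2}$. Under $(H_0)$, given the positions, the marks are independent with laws in $\mathcal N_{\Gamma_0}$. Under an alternative, $|f|\le\sqrt r$ and*
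$$\Lambda[1]\le\mu,\qquad\Lambda[w]=f\mu,\qquad\Lambda[w^2]\le(1+\Gamma_0|f|)\mu,\qquad\Lambda[|w|^3]\le\Gamma_0\mu.\tag{2}$$

For $t<1$, we *extract* a process of intensity $t\Lambda$ from the data as follows. In the Poisson model we thin the observations. Otherwise we draw Poisson numbers with means $tn_j$ and use that many observations, accepting $(H_0)$ if a sample is too short. This convention cannot increase the first kind error. By Chebyshev's inequality, it adds at most
$$t(1-t)^{-2}(1/n_1+1/n_2)\tag{3}$$
to the second kind error.

## 3. Tests based on kernels

### 3.1. A bounded score with non-positive mean

The next inequality takes the place of exchangeability.

**Proposition 2** *Let $\chi_\Gamma(w)=\max(-1,\;w-96\Gamma^4|w|^3)$. Then $|\chi_\Gamma|\le1$, and $E\chi_\Gamma(tW)\le0$ for every $t\in\mathbb R$ and every $W$ with law in $\mathcal N_\Gamma$.*

### 3.2. Single and aggregated tests

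Let $\{K_m,m\in\mathcal M\}$ be a countable collection of symmetric kernels with finite norms $\|K_m\|$ in $\mathbb L^2(\mu\otimes\mu)$. Write $K_mf(x)=\int K_m(x',x)f(x')\,d\mu(x')$. Choose weights with $\sum_me^{-\omega_m}\le1$, and set $z_m=\omega_m+\ln(2/\alpha)$.

Extract a process of intensity $\Lambda/2$, and split it by fair coins into $\Xi'$ and $\Xi''$. Let
$$H_m(x)=\sum_{(x',w')\in\Xi'}K_m(x',x)w',\qquad \hat H_m=H_m/\|H_m\|,$$
with $\hat H_m=0$ if the norm is zero or infinite. Define
$$T_m=\sum_{(x,w)\in\Xi''}\ln\Big(1+\tfrac12\chi_{\Gamma_0}\big(\sqrt{z_m}\,\hat H_m(x)\,w\big)\Big).$$
The test rejects $(H_0)$ when $T_m\ge z_m$ for some $m$.

**Theorem 3** *In each of the three models, this test is of level $\alpha$. Let $\beta\in(0,1)$ and $\min(n_1,n_2)\ge8/\beta$. There is $C=C(\beta,\Gamma,r)$ such that its second kind error is at most $\beta$ at every alternative satisfying, for some $m$,*
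$$\|f\|^2\ge\|f-K_mf\|^2+C\big(\sqrt{z_m}\,\|K_m\|+z_m\big).\tag{4}$$

For instance, take constant $\sigma_j$ in the regression model, and let $K_m$ be the kernel of a projection $\Pi_m$ of rank $D_m$. With $\Delta=s_1-s_2$, condition (4) reads
$$\|\Delta\|_{\mathbb L^2(P_X)}^2\ge\|\Delta-\Pi_m\Delta\|_{\mathbb L^2(P_X)}^2+C\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}\Big)\big(\sqrt{D_mz_m}+z_m\big).$$

## 4. Probabilities of second kind error: comparison with white noise

Throughout this section, $\alpha\in(0,1)$, $\varepsilon\in(0,1/2]$ and $\min(n_1,n_2)\ge4\varepsilon^{-3}$.

### 4.1. Attaining a Gaussian power function

**Theorem 4** *There is $C=C(\Gamma,r)$ such that the following holds in each of the three models. Let $\delta>0$ and*
$$\lambda=\frac{1-\varepsilon}{1+C\delta\varepsilon^{-2}} .$$
*For every test $\phi$ with $G_0\phi\le\alpha$, there is a test $\Phi$ of level $\alpha$ for $(H_0)$ such that*
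$$\mathbb P(1-\Phi)\le G_{\sqrt\lambda f}(1-\phi)+2\varepsilon$$
*for every alternative $\mathbb P$ whose signal satisfies $\|f\|_\infty\le\delta$.*

### 4.2. A converse

For $\|f\|_\infty\le1/\sqrt r$, we define an alternative $\mathbb P_f^*$ with signal $f$.

- In the regression model, $Y^{(j)}$ given $X^{(j)}=x$ takes the two values $s_0(x)\pm\sigma_j(x)$. Each has probability $(1+f(x)w)/2$, where $w$ is its mark.
- In the density model, $s_1=\bar s(1+f\sqrt{\pi_2/\pi_1})$ and $s_2=\bar s(1-f\sqrt{\pi_1/\pi_2})$. For this, and for all lower bounds in this model, we assume $\int\bar s\,d\nu=1$ and $\int f\,d\mu=0$.
- In the Poisson model, $s_1=\bar s(1+f)/2$ and $s_2=\bar s(1-f)/2$.

In each case $\mathbb P_0^*$ satisfies $(H_0)$.

**Theorem 5** *Let $\delta\le1/(2\sqrt r)$ and $\lambda'=(1+\varepsilon)\exp(6\sqrt r\,\delta/\varepsilon)$. For every test $\Phi$ with $\mathbb P_0^*\Phi\le\alpha$, there is a test $\phi$ with $G_0\phi\le\alpha$ such that*
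$$G_{\sqrt{\lambda'}f}(1-\phi)\le\mathbb P_f^*(1-\Phi)+2\varepsilon$$
*for all the above signals with $\|f\|_\infty\le\delta$.*

*Comments.*

1. If $\delta\to0$ and $N\to\infty$ with $r$ bounded, we can let $\varepsilon\to0$ slowly enough that $\lambda,\lambda'\to1$. No relation between $\delta$ and $N$ is required. In particular, the usual Lindeberg remainder $\int|f|^3d\mu$ may be arbitrarily large.

2. With $\delta=\sqrt r$, Theorem 4 covers all alternatives, at the price of a constant factor in the sample sizes. Smallness matters for the sharp factor. For $f\equiv1$ in the Poisson model, a point carries Kullback information $\ln2$, whereas the Gaussian value is $1/2$.

3. Theorem 4 gives the level over all of $(H_0)$, while Theorem 5 uses it at one distribution only. Against the family $\mathbb P^*_f$, knowing the null distribution therefore brings no first-order gain.

4. In regression, Theorem 5 uses two-point errors. Suppose that $N\to\infty$ with $r$ bounded, that $\delta^2\ln N\to0$, and that $\int f^4d\mu\to0$ uniformly over the signals considered. Then it also holds for the same curves with Gaussian errors of known variances $\sigma_j^2$, with $\lambda'=1+\varepsilon+o(1)$ and error $2\varepsilon+o(1)$ (Appendix E).

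5. The proof of Theorem 4 uses compactness and does not provide an algorithm.

## 5. Minimax and adaptive tests

### 5.1. Arbitrary classes of small signals

For a set $\mathcal F$ of signals, let $\beta(\alpha,\mathcal F)$ be the infimum, over level $\alpha$ tests, of the largest second kind error at alternatives with $f\in\mathcal F$. Let $\beta^G(\alpha,\mathcal F)$ be the same quantity in white noise.

**Corollary 6** *There is $c=c(\Gamma,r)>0$ such that, under the assumptions of Section 4, every set $\mathcal F$ with $\sup_{f\in\mathcal F}\|f\|_\infty\le c\varepsilon^3$ satisfies*
$$\beta^G\big(\alpha,(1+2\varepsilon)\mathcal F\big)-2\varepsilon\ \le\ \beta(\alpha,\mathcal F)\ \le\ \beta^G\big(\alpha,(1-2\varepsilon)\mathcal F\big)+2\varepsilon .$$

Since $\mathcal F$ may be a union of classes with different separation radii, this also transfers the exact price of adaptation.

As an example, consider regression with uniform design on $[0,1]$ and fixed constants $\sigma_1,\sigma_2$. Let $(\varphi_k)$ be the Fourier basis, fix $\gamma>1/2$ and $L>0$, and set
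$$\mathcal D_N=\Big\{\sum_{k\ge1}\theta_k\varphi_k:\ \sum_kk^{2\gamma}\theta_k^2\le L,\ \sum_k\theta_k^2\ge\rho_N^2\Big\},\qquad u_N^2=\frac{\inf_{\mathcal D_N}\sum_k\theta_k^4}{2(\sigma_1^2/n_1+\sigma_2^2/n_2)^2}.$$
Let $F$ be the standard normal distribution function. If $u_N\to u\in(0,\infty)$, then $\beta^G(\alpha,\mathcal D_N/\sqrt V)\to F(F^{-1}(1-\alpha)-u)$ (Ermakov, 1990; Ingster and Suslina, 2003).

**Corollary 7** *If $N\to\infty$ with $r$ bounded and $u_N\to u\in(0,\infty)$, then $\beta(\alpha,\mathcal D_N/\sqrt V)\to F(F^{-1}(1-\alpha)-u)$.*

### 5.2. Adaptation to the variance functions

The functions in (1) need not be known if they can be estimated under the alternatives. Let the design be uniform on $[0,1]^d$. Let $\mathcal S$ and $\Sigma$ be compact sets of continuous functions for the supremum norm, those of $\Sigma$ being positive. Let $\mathcal D_N$ now be any sets with $\sup_{\Delta\in\mathcal D_N}\|\Delta\|_\infty\to0$.

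**Corollary 8** *Let $N\to\infty$ with $r$ bounded. There are $\varepsilon_N\to0$ and tests of level $\alpha$ for $(H_0)$ with the following property. Suppose that $s_1,s_2\in\mathcal S$ and $s_1-s_2\in\mathcal D_N$, and that the errors are conditionally centered, with standard deviations $\sigma_1,\sigma_2\in\Sigma$ and third absolute moments at most $\Gamma\sigma_j^3$. Then the second kind error is at most*
$$\beta^G\big(\alpha,(1-\varepsilon_N)\mathcal D_N/\sqrt V\big)+\varepsilon_N ,$$
*where $V$ is computed from the true variance functions, on which the tests do not depend.*

## Appendix A. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Under $(H_0)$, the sample label of a point is independent of its position. In the density and Poisson models, its mark is therefore centered, of variance one and bounded by $\sqrt r$.

In regression, condition on the position $x$ and on the mixing variables of both error laws. Let $c=s_1(x)-s_0(x)$ and $v_j=E(c+\xi^{(j)})^2$. Up to a scale factor, the mark $W$ equals $(-1)^{j-1}(c+\xi^{(j)})/\pi_j$ with probability $\pi_j$, so it is centered. Minkowski's inequality gives $E|c+\xi^{(j)}|^3\le2^{3/2}\Gamma v_j^{3/2}$. Hence
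$$E|W|^3\le3\Gamma\sum_j\pi_j^{-1/2}(v_j/\pi_j)^{3/2}\le3\Gamma\sqrt r\,(EW^2)^{3/2}.$$

Under an alternative, the first two relations in (2) follow from the definitions. The Poisson case is then immediate. In regression, (1) gives $\Lambda[w^2]\le\mu$ and $\Lambda[|w|^3]\le\Gamma\sqrt r\mu$, and thus $|f|\le1$. In the density model, $|w|\le\sqrt r$ bounds both $f$ and the third moment. Moreover, $\Lambda[w^2]$ has $\nu$-density
$$N(\pi_1s_1+\pi_2s_2)+N(\pi_2-\pi_1)(s_1-s_2)\le N\bar s\,(1+\sqrt{2r}\,|f|).\qquad\blacksquare$$

**Proof of Proposition 2.** Write $A=96\Gamma^4$ and $\chi=\chi_\Gamma$. Clearly $-1\le\chi\le A^{-1/2}$. By scaling and mixing, it suffices to take $t=1$ and a centered $W$ with variance $\sigma^2>0$ and $E|W|^3\le\Gamma\sigma^3$. By Hölder's inequality,
$$\tfrac34\sigma^2\le\Gamma^{2/3}\sigma^2P(|W|\ge\sigma/2)^{1/3},$$
so $P(|W|\ge\sigma/2)\ge p:=1/(3\Gamma^2)$.

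Suppose first that $\sigma^3\le p/(2\Gamma)$. Since $w+|w|^3\ge-1/2$, we have $\chi(w)\le w+|w|^3-\frac12\min(1,A|w|^3)$. Therefore
$$E\chi(W)\le\Gamma\sigma^3-\tfrac p2\min(1,A\sigma^3/8)\le0 .$$
Otherwise $A(\sigma/2)^3\ge2$, and $\chi(w)=-1$ whenever $|w|\ge\sigma/2$. Then $E\chi(W)\le-p+A^{-1/2}\le0$. $\blacksquare$

## Appendix B. Proof of Theorem 3

Under $(H_0)$, condition on $\Xi'$ and on the positions of $\Xi''$. Lemma 1 and Proposition 2 give $Ee^{T_m}\le1$. The first kind error is thus at most $\sum_me^{-z_m}\le\alpha$.

Now fix an alternative and drop the index $m$. The loss (3) is at most $\beta/2$. The processes $\Xi',\Xi''$ are independent with intensity $\Lambda/4$. By (2), for either of them, $\sum g(x)w$ has mean $\langle g,f\rangle/4$, and its variance equals $E\sum g(x)^2w^2\le C\|g\|^2$. In particular, $E\|H\|^2\le C(\|Kf\|^2+\|K\|^2)$. By the inequalities of Markov and Chebyshev, with probability at least $1-\beta/2$,
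$$\|H\|\le C(\|Kf\|+\|K\|),\qquad\langle H,f\rangle\ge\tfrac14\langle Kf,f\rangle-C\|Kf\|,$$
$$\sum_{\Xi''}\hat H(x)w\ge\tfrac14\langle\hat H,f\rangle-C,\qquad\sum_{\Xi''}\hat H(x)^2w^2\le C .$$
Also, $\ln(1+\chi_{\Gamma_0}(t)/2)\ge t/2-Ct^2$ for all real $t$. On this event we get $T\ge\sqrt z\langle\hat H,f\rangle/8-Cz$, because $z\ge\ln2$. Hence $T\ge z$ as soon as $\|K\|>0$ and
$$\langle Kf,f\rangle\ge C_1\sqrt z\,(\|Kf\|+\|K\|),$$
for a large enough $C_1$. This follows from (4), since
$$2\langle Kf,f\rangle=\|f\|^2+\|Kf\|^2-\|f-Kf\|^2\quad\text{and}\quad2C_1\sqrt z\|Kf\|\le\|Kf\|^2+C_1^2z.\qquad\blacksquare$$

## Appendix C. Comparison of mixtures

### C.1. From mixtures to tests

For finite measures $P,Q$ with densities $p,p'$, let
$$|P\wedge Q|=\int\min(p,p')=\inf_\Phi\{P(1-\Phi)+Q\Phi\},$$
and let $|Q|$ denote the total mass of $Q$.

**Lemma 9** *Let the probability measures $P_\vartheta$ and those of a set $\mathcal Q$ be dominated by one $\sigma$-finite measure. Let $P'_\vartheta$ and $Q'$ be probability measures on another space. Assume that*
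$$\Big|\sum_ku_kP_{\vartheta_k}\wedge Q\Big|\le2^\varepsilon\Big|\sum_ku_kP'_{\vartheta_k}\wedge|Q|Q'\Big|\tag{5}$$
*for all finite families of weights $u_k\ge0$ and all finite non-negative combinations $Q$ of elements of $\mathcal Q$. If $Q'\Phi'\le\alpha$, then there is a test $\Phi$ of level $\alpha$ on $\mathcal Q$ such that $P_\vartheta(1-\Phi)\le P'_\vartheta(1-\Phi')+\varepsilon$ for all $\vartheta$.*

**Proof.** Use the test $2^{-\varepsilon}\Phi'$ and the bound $2^\varepsilon\le1+\varepsilon$. The right side of (5) is then at most
$$\sum_ku_k\big(P'_{\vartheta_k}(1-\Phi')+\varepsilon\big)+\alpha|Q| .$$
Take finitely many of the required inequalities. The corresponding vectors of error probabilities form a compact convex set. If no test satisfied these inequalities, a hyperplane with non-negative coefficients would strictly separate this set from the orthant they define. This contradicts the preceding bound. Each inequality defines a weak* closed subset of the weak* compact set of tests, so they can all be satisfied together. $\blacksquare$

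### C.2. A smooth version of the minimum

Let $q=1/\varepsilon$ and $\psi(a,b)=(a^{-q}+b^{-q})^{-1/q}$, extended by zero when $ab=0$. This function is concave and homogeneous of degree one. The quantity $R(P,Q)=\int\psi(p,p')$ satisfies
$$R(P,Q)\le|P\wedge Q|\le2^\varepsilon R(P,Q).\tag{6}$$
For $a,b>0$ and probability measures $P,Q$, define
$$\kappa=\frac{(q+1)(ab)^{q+1}}{(a^q+b^q)^{2+1/q}}\le(q+1)a,\qquad J(P,Q)=\psi(a,b)-R(aP,bQ).$$

**Lemma 10**

*(i) If $|\ell|\le1/(24q)$ and $Q\ell\le0$, then $J(P,Q)\ge\kappa\,P(\ell-\ell^2/2-12q|\ell|^3)$.*

*(ii) If $P=LQ$ with $|L-1|\le\eta\le1/2$, then $J(P,Q)\le\frac\kappa2e^{6q\eta}\,Q(L-1)^2$.*

*(iii) If $P=LQ$ with $QL^3<\infty$, then $|J(P,Q)-\frac\kappa2Q(L-1)^2|\le C_q\,a\,Q|L-1|^3$.*

**Proof.** We have $-\partial_a^2\psi=(q+1)a^{q-1}b^{q+1}(a^q+b^q)^{-2-1/q}$. Hence each of $\psi(ay,b)$ and $\psi(a,by)$ has the form $\psi(a,b)+c(y-1)-\kappa g(y)$, where
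$$g(1)=g'(1)=0,\qquad|\ln g''(y)|\le3q|\ln y| .\tag{7}$$
For $|y-1|\le1/2$, the last bound is at most $6q|y-1|$.

Applied to $\psi(ay,b)$, this gives $J(P,Q)=\kappa\,Qg(L)$, and (ii) follows. For (iii), it suffices that $\kappa|g(y)-(y-1)^2/2|\le C_qa|y-1|^3$. When $|y-1|\le1/2$ this follows from (7). Otherwise it follows from $\kappa g(y)\le2a|y-1|$, which holds because $0\le\partial_a\psi\le1$.

For (i), use $\psi(a,by)$ and let $|t|\le1/(24q)$. On the interval $|y-1|\le2|t|$, we have $g''\ge1-12q|t|\ge1/2$. So the concave function $t(y-1)-g(y)$ attains its maximum there, and this maximum is at most $t^2/2+12q|t|^3$. By homogeneity,
$$\psi(ap,bp')\le p\,\psi(a,b)+c(p'-p)-\kappa\big[t(p'-p)-p(t^2/2+12q|t|^3)\big]$$
for $p>0$ and $p'\ge0$, and by continuity also for $p=0$. Take $t=-\ell$ and integrate. $\blacksquare$

### C.3. Replacement by Gaussian increments

Fix $\lambda_0>0$ and finitely many Poisson processes, with finite intensities $\Lambda_k$, signals $f_k$ and weights $u_k$. Let $Q$ be a finite measure on finite point configurations. We let an auxiliary integer $M$ tend to infinity with all these objects and $q$ fixed. Constants in $O(\cdot)$ may depend on them.

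Send the points independently and uniformly to $M$ slots. In each slot, record the point if there is exactly one, and the symbol $\emptyset$ otherwise. Under the $k$-th process the records are independent. Their common law $P_k$ equals $M^{-1}e^{-|\Lambda_k|/M}\Lambda_k$ off $\emptyset$. Let $Q_{1:i}$ be the measure of the first $i$ records under $Q$, and set
$$P^{(i)}=\sum_ku_k\,P_k^{\otimes i}\otimes G_{\sqrt{\lambda_0/M}f_k}^{\otimes(M-i)},\qquad Q^{(i)}=Q_{1:i}\otimes G_0^{\otimes(M-i)} .$$

The coordinates other than the $i$-th have the same marginal under $P^{(i)}$ and $P^{(i-1)}$. The same is true under $Q^{(i)}$ and $Q^{(i-1)}$. Denote the densities of these two marginals by $a$ and $b$, and condition on these coordinates. The set where $ab=0$ contributes nothing to $R$.

Let $\bar u_k$ be the posterior weights of the alternatives, and let
$$h=\sum_k\bar u_kf_k .$$
At stage $i$, the conditional laws of the $i$-th coordinate are $\bar P=\sum_k\bar u_kP_k$ and some $\bar Q$. At stage $i-1$ they are $LG_0$ and $G_0$, where
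$$L=\sum_k\bar u_k\exp\Big(\sqrt{\lambda_0/M}\,B(f_k)-\frac{\lambda_0}{2M}\|f_k\|^2\Big).$$
Uniformly in $\bar u$, we have
$$G_0(L-1)^2=\sum_{k,k'}\bar u_k\bar u_{k'}e^{\lambda_0\langle f_k,f_{k'}\rangle/M}-1=\frac{\lambda_0}M\|h\|^2+O(M^{-2}),$$
and $G_0|L-1|^3=O(M^{-3/2})$ by convexity. Lemma 10(iii) gives
$$J(LG_0,G_0)=\frac{\kappa\lambda_0}{2M}\|h\|^2+O(aM^{-3/2}).$$

Integrate over the other coordinates, using $\int a=\sum_ku_k$, and sum over $i$. At stage $0$, the normalized sum of the Gaussian coordinates is sufficient. We obtain
$$R(P^{(M)},Q^{(M)})-R\Big(\sum_ku_kG_{\sqrt{\lambda_0}f_k},|Q|G_0\Big)=\sum_{i=1}^M\int\Big[\frac{\kappa\lambda_0}{2M}\|h\|^2-J(\bar P,\bar Q)\Big]+O(M^{-1/2}).\tag{8}$$

## Appendix D. Proof of Theorem 4

**Reduction to a dominated problem.** Extract a process of intensity $(1-\varepsilon)\Lambda$. By (3), this costs at most $\varepsilon$. In this appendix we write $\mu$ and $\Lambda$ for $(1-\varepsilon)\mu$ and $(1-\varepsilon)\Lambda$. This preserves (2), and amounts to multiplying the Gaussian signals by $\sqrt{1-\varepsilon}$. It remains to prove the result with error $\varepsilon$ and with $\lambda_0=(1+C\delta q^2)^{-1}$ in place of $\lambda$.

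Add independent centered Gaussian variables of variance $\min(\delta,1)$ to the marks. Let $\mathcal N'$ be the image of $\mathcal N_{\Gamma_0}$ under this convolution. By Minkowski's inequality, $\mathcal N'\subset\mathcal N_{3\Gamma_0}$. Alternatives with $\|f\|_\infty\le\delta$ now satisfy
$$\Lambda[w]=f\mu,\qquad\Lambda[w^2]\le(1+2\Gamma_0\delta)\mu,\qquad\Lambda[|w|^3]\le8\Gamma_0\mu .\tag{9}$$

List the points in random order. All these alternatives are then dominated by $\sum_{l\ge0}(\mu\otimes\mathrm{Leb})^{\otimes l}$. So are the laws of the following set $\mathcal Q$. For some $l\ge0$ and some set $S\subset\mathcal X^l$ of positive measure, the positions have law proportional to $\mathbf 1_S\mu^{\otimes l}$. The marks are independent of the positions, with joint law $Q_1\otimes\dots\otimes Q_l$ for some $Q_i\in\mathcal N'$.

**The gain in one slot.** Use the construction of Appendix C.3, with $Q$ a finite non-negative combination of elements of $\mathcal Q$. Put $\chi=\chi_{3\Gamma_0}$ and $\eta=1/(24q)$, and define
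$$\ell(x,w)=\eta\,\chi\big(\lambda_0h(x)w/\eta\big),\qquad\ell(\emptyset)=0 .$$

The function $h$ depends only on the coordinates other than the $i$-th. Under each component of $Q$, condition further on all positions and on the allocation to slots. The mark recorded in slot $i$, if any, still has a law in $\mathcal N'$. Proposition 2 therefore gives $\bar Q\ell\le0$.

For all real $y$, we have $\chi(y)\ge y-C|y|^3$, $\chi(y)^2\le y^2+C|y|^3$ and $|\chi(y)|\le C|y|$. With $t=\lambda_0h(x)w$, it follows that
$$\ell-\ell^2/2-12q|\ell|^3\ge t-t^2/2-Cq^2|t|^3 .$$
The intensity $\bar\Lambda=\sum_k\bar u_k\Lambda_k$ satisfies (9) with $h$ in place of $f$, and $\|h\|_\infty\le\delta$. Since $\lambda_0\le1$,
$$\int\big(t-t^2/2-Cq^2|t|^3\big)\,d\bar\Lambda\ \ge\ \Big(\lambda_0-\frac{\lambda_0^2}2(1+C'\delta q^2)\Big)\|h\|^2 .$$
We take $C'$ as the constant of the theorem. The right side then equals $\lambda_0\|h\|^2/2$.

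The function $\ell$ is bounded, and off $\emptyset$ the law $\bar P$ differs from $\bar\Lambda/M$ by $O(M^{-2})$ in total variation. Lemma 10(i) thus yields
$$J(\bar P,\bar Q)\ge\frac{\kappa\lambda_0}{2M}\|h\|^2-O(aM^{-2}).$$
So the right side of (8) is at most $O(M^{-1/2})$.

**Conclusion.** Passing from the data to the records can only increase $|P\wedge Q|$. Using (6) and letting $M\to\infty$, we obtain (5), with the Gaussian experiment on the right. Lemma 9 provides a test $\Phi$ with the required power and with level $\alpha$ on $\mathcal Q$.

It remains to obtain the level on all of $(H_0)$. The laws of $\mathcal N'$ have Lebesgue densities, so $\mathcal N'$ has a countable subset that is dense in total variation. Take $Q_1,\dots,Q_l$ in this subset. Because $S$ is arbitrary,
$$\int\Phi(x_1,w_1,\dots,x_l,w_l)\,Q_1(dw_1)\cdots Q_l(dw_l)\le\alpha\tag{10}$$
for $\mu^{\otimes l}$-almost all positions. Set $\Phi=0$ on the countable union of the exceptional sets. This does not change the power. By density, (10) now holds for all positions and all $Q_1,\dots,Q_l\in\mathcal N'$. By Lemma 1, the test is of level $\alpha$ conditionally on the positions, under every null distribution. $\blacksquare$

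## Appendix E. Proof of Theorem 5

Consider the Poissonized experiment with mean sample sizes multiplied by $1+\varepsilon$, keeping the full observations and their sample labels. Apply $\Phi$ to the first $n_j$ observations of each sample, and accept if there are too few. In the Poisson model, thin the process instead. The level is preserved, and the second kind error increases by at most $2\varepsilon^{-2}(1/n_1+1/n_2)\le\varepsilon$.

Under $\mathbb P_f^*$, the intensity is $\Lambda_f=(1+f(x)w)\Lambda_0$, where
$$|w|\le\sqrt r,\qquad\Lambda_0[w]=0,\qquad\Lambda_0[w^2]\le(1+\varepsilon)\mu .$$
In particular, all these intensities have the same mass. Use Appendix C.3, with $\lambda_0=\lambda'$ and with $Q$ a multiple of the Poisson law of intensity $\Lambda_0$. Then $d\bar P/d\bar Q$ equals $1+h(x)w$ at a recorded point and $1$ at $\emptyset$. Lemma 10(ii), with $\eta=\sqrt r\delta$, gives
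$$J(\bar P,\bar Q)\le\frac\kappa{2M}(1+\varepsilon)e^{6q\sqrt r\delta}\|h\|^2=\frac{\kappa\lambda'}{2M}\|h\|^2 .$$
The right side of (8) is therefore at least $-O(M^{-1/2})$.

The records determine the process unless two points share a slot, which has probability $O(1/M)$. Using (6) and letting $M\to\infty$, we obtain (5), now with the Gaussian experiment on the left. That experiment is dominated by $G_0$, and Lemma 9 concludes. $\blacksquare$

**Gaussian errors.** Let $\Lambda_0$ now correspond to Gaussian errors, and put $z=(Y-s_0)/\sigma_j$. Repeat the proof with $w$ replaced by $w\mathbf 1_{|z|\le2\sqrt{\ln N}}$ and with $\eta=2\delta\sqrt{r\ln N}\to0$. This treats the family in which $z$ has density $1+tz\mathbf 1_{|z|\le2\sqrt{\ln N}}$ with respect to $N(0,1)$, where $t=(-1)^{j-1}f\sigma_j/(\pi_j\sqrt V)$.

For $z\sim N(0,1)$ and $|t|\le1$,
$$E(e^{tz-t^2/2}-1-tz)^2\le Ct^4,\qquad E\big[z^2\mathbf 1_{|z|>2\sqrt{\ln N}}\big]\le C/N .$$
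So the squared Hellinger distance between this law and $N(t,1)$ is at most $C(t^4+t^2/N)$. Summing over the $N$ observations gives $C(\int f^4d\mu+\delta^2)=o(1)$, which proves Comment 4.

## Appendix F. Proofs of the corollaries

Let $g_0$ be a function with values in $[0,1]$. An observation from $G_{g_0f}$ can be simulated from one from $G_f$, as $g\mapsto B(g_0g)+B'(\sqrt{1-g_0^2}\,g)$, where $B'\sim G_0$ is independent. Hence
$$\beta^G(\alpha,\mathcal F)\le\beta^G(\alpha,g_0\mathcal F).\tag{11}$$

**Proof of Corollary 6.** For $\delta=c\varepsilon^3$ with $c$ small, we have $\sqrt\lambda\ge1-2\varepsilon$ and $\sqrt{\lambda'}\le1+2\varepsilon$. Apply Theorems 4 and 5, and then (11). $\blacksquare$

**Proof of Corollary 7.** Fix a small $\varepsilon>0$. Split $\mathcal D_N$ according to whether $\|\Delta\|_{\mathbb L^2[0,1]}\le t$ or not. On the first part, the Cauchy–Schwarz inequality applied to low and high frequencies gives $\|\Delta\|_\infty\le Ct^{1-1/(2\gamma)}$. We fix $t$ small enough for Corollary 6 to apply there.

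On the second part, a Gaussian chi-square test on a fixed number of coefficients has level $\varepsilon$ and uniformly vanishing second kind error. This remains true after multiplying the signals by any positive constant. Theorem 4, with $\delta=\sqrt r$, thus gives a level $\varepsilon$ regression test whose error on this part is at most $2\varepsilon+o(1)$.

In either model, combine the tests for the two parts by rejecting when one of them rejects. With $\mathcal F=\mathcal D_N/\sqrt V$, we get
$$\beta^G(\alpha+\varepsilon,(1+2\varepsilon)\mathcal F)-2\varepsilon-o(1)\le\beta(\alpha,\mathcal F)\le\beta^G(\alpha-\varepsilon,(1-2\varepsilon)\mathcal F)+2\varepsilon+o(1).$$
Multiplying the signals by $1\pm2\varepsilon$ multiplies $u$ by $(1\pm2\varepsilon)^2$. Apply the Gaussian limit and let $\varepsilon\to0$. $\blacksquare$

**Proof of Corollary 8.** Fix $\varepsilon>0$. The curves and standard deviations are bounded and equicontinuous, the latter are bounded away from zero, and the responses have bounded third moments. So the averages of $Y$ and $Y^2$ over a fine fixed partition estimate $s_j$ and $\sigma_j$ uniformly to any given accuracy, with probability at least $1-\varepsilon$, from pilot samples whose size does not depend on $N$.

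Since $\|s_1-s_2\|_\infty\to0$, for large $N$ we can thus select $\hat s_0$ and positive $\hat\sigma_1,\hat\sigma_2$ from a fixed finite set so that, with this probability,
$$\sigma_j+|s_j-\hat s_0|\le\hat\sigma_j\le(1+\varepsilon)\sigma_j,\qquad j=1,2 .$$
By Minkowski's inequality, (1) then holds with the selected functions.

Apply to the remaining observations the test given by Corollary 6 for these functions. It is of level $\alpha$ whatever the pilot samples are. By (11), its overall second kind error is at most $\beta^G(\alpha,(1-4\varepsilon)\mathcal D_N/\sqrt V)+3\varepsilon$ for large $N$. Letting $\varepsilon$ tend to zero slowly with $N$ completes the proof. $\blacksquare$
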